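\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\textbf{Minimum aberration under conditional models\\[4pt] for all regular run sizes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\citet{Chang19} gave complementary set identities for four leading terms of an aberration criterion with two pairs of conditional and conditioned factors, and computed optimal designs with 16 and 32 runs.
We extend the identities to all terms and to any number of pairs, and then optimize.
For two pairs, the optimal values of all six terms involving two-factor interactions are obtained in closed form for every run size $N=2^r$ and every number of factors.
For any number of pairs, we prove an exact reduction to a smaller run size and find infinite families of unique minimum aberration designs.
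We also show that the agreement with traditional minimum aberration seen at 16 runs fails for a positive proportion of the numbers of factors.
\end{abstract}

\section{Introduction}
Screening experiments are commonly run as two-level fractions chosen by the minimum aberration criterion of \citet{Fries80}.
When a fraction has many factors, it is easier to study the columns left out of it.
This complementary set method goes back to \citet{Chen96} and \citet{Tang96}.

In some experiments, the effect of one factor is wanted separately at each level of another.
\citet{Mukerjee17} formulated a \emph{conditional model} for one such pair, with an effect hierarchy, an aberration criterion and a complementary set theory.
\citet{Chang19} treated two pairs; see also \citet{Chang23}.
Theorem 4 of \citet{Chang19} rewrites four leading terms of the criterion through complementary sets.
It does not identify their optimal values or the designs attaining them, and the catalogues there come from a computer search.
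More than two pairs were not treated, since the hierarchy then depends on a prior correlation $\rho$.

In this paper, we consider $N=2^r$ runs, $n$ factors and $k\ge2$ pairs.
Our results hold for every $\rho$.
Theorem \ref{T:comp} gives a complementary set form of every term of the criterion.
Theorem \ref{T:red} reduces the whole criterion to a problem in which the factors with unconditional effects form a design of resolution at least four.
This reduction does not apply when $N-n+k$ is within $k-1$ of a power of two, because the best complementary sets then leave no room for the pairs.
We settle these cases by a stability argument, which yields the unique minimum aberration design (Theorem \ref{T:exp}).
The main consequence is Theorem \ref{T:main}: for two pairs, the optimal values of all terms involving two-factor interactions are determined for \emph{all} $N$ and $n$.

Section 2 describes the model and Section 3 the criterion.
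The complementary set theory is in Section 4.
Section 5 gives optimal values in the reducible case, and Section 6 constructs minimum aberration designs and completes the solution.
Section 7 makes comparisons with traditional and nonregular designs, and Section 8 states what remains open.

\section{Parametrization and effect hierarchy}
\subsection{Parametrization}
Each pair consists of a conditional factor $A$ and a conditioned factor $B$.
As in \citet{Mukerjee17}, the contrasts $A$ and $AB$ are replaced by $(A\pm AB)/\sqrt2$, also inside interactions.
The $m=n-k$ factors that are not conditional keep their usual contrasts.
An effect in the class $\Omega_{sl}$ is formed by choosing $s$ pairs, one of the two conditional contrasts of each, and $l-s$ of the $m-s$ non-conditional factors outside these pairs.
Thus $\Omega_{01}$ and $\Omega_{11}$ contain the unconditional and conditional main effects.
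For $k=2$, these are the classes of \citet{Chang19}.

\subsection{Effect hierarchy}
Give two treatment effects at Hamming distance $d$ the prior covariance $\sigma^2\rho^d$, where $0<\rho<1$.
The variance of a factorial effect is then a product over the pairs and the remaining factors.
A pair contributes $(1+\rho)^2$, $(1+\rho)(1-\rho)$ or $1-\rho$ according as it is absent, enters through $B$ alone, or enters conditionally.
Hence an effect in $\Omega_{sl}$ has variance
\[
\sigma^22^{-n}(1+\rho)^{n-l-s}(1-\rho)^l .
\]
Order the classes $(s,l)$, where $l\ge2$ and $0\le s\le\min(k,l)$, by decreasing value of this expression, with a fixed rule for ties.
Classes with $l>m$ are empty but are kept in the list.
We use only the following property, which holds for every $\rho$.
\begin{itemize}
\item[(H)] The list begins with $(0,2),(1,2),(2,2)$, and $(s,l)$ comes no later than $(s',l')$ whenever $s\le s'$ and $l\le l'$.
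\end{itemize}

\section{Minimum aberration criterion}
Let $G=\mathrm{GF}(2)^r$.
A regular design assigns a vector of $G$ to each factor.
Let $a_i$ and $b_i$ be the vectors of the conditional and conditioned factors of pair $i$.
Let $U$ consist of the $m$ vectors of the non-conditional factors, so that $b_i\in U$.
Put
\[
C_i=\{a_i,a_i+b_i\},\qquad C=C_1\cup\dots\cup C_k,\qquad H_i=\{0,b_i\}\cup C_i .
\]
We always require the $n+k$ vectors listed in $U$ and $C$ to be distinct and nonzero.
This makes the main effects orthogonal to each other and to the mean.
For $k=2$, it is the condition for universal optimality in Theorem 2 of \citet{Chang19}.
Designs are regular unless stated otherwise.

Let $\mathbf X_{sl}$ be the model matrix of $\Omega_{sl}$, with the conditional contrasts rotated back to $A$ and $AB$.
The bias that $\Omega_{sl}$ causes in the estimates of $\Omega_{h1}$ is measured by
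\[
K_{sl}(h)=N^{-2}\operatorname{tr}[\mathbf X_{h1}^T\mathbf X_{sl}\mathbf X_{sl}^T\mathbf X_{h1}],\qquad h=0,1 .
\]
In a regular design, this is the number of aliased pairs of columns from $\mathbf X_{h1}$ and $\mathbf X_{sl}$.
A \emph{minimum aberration design} sequentially minimizes
\[
K=\{K_{02}(0),K_{02}(1),K_{12}(0),K_{12}(1),K_{22}(0),K_{22}(1),K_{03}(0),\dots\},
\]
where the classes follow the hierarchy and $h=0$ precedes $h=1$.

We do not require the factors to span $G$, and for $n\ge r$ this does not affect the optimal $K$.
Indeed, if they do not span, take a factor occurring in a defining word and add to it a vector outside the span.
This removes defining words and creates none, so no term of $K$ increases.

A \emph{line} is a set of three distinct vectors with sum zero.
A \emph{cap} is a set of nonzero vectors containing no line.
Write $A_3(X)$ for the number of lines in $X$, and $R_X(g)$ for the number of two-element subsets of $X$ with sum $g$.
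Among the lines in $U\cup C$ other than the $H_i\setminus\{0\}$, let $L_j$ be the number with exactly $j$ points in $C$.
Thus $L_0=A_3(U)$ and $L_1=\sum_{c\in C}R_U(c)$.
Each such line gives three aliases between a main effect and a two-factor interaction, and all such aliases arise in this way.
Sorting them by class shows that the first six terms of $K$ are
\begin{equation}\label{six}
3L_0,\quad L_1,\quad 2L_1,\quad 2L_2,\quad L_2,\quad 3L_3 .
\end{equation}

\section{Regular designs: complementary set theory}
Let $S=G\setminus U$, which contains $0$ and $C$, and let
\[
t=|S|=N-n+k .
\]
Consider the ways of choosing $s$ of the sets $C_i$, one member of each, an ordered sequence of $l-s+1-h$ members of $S$ (repetitions allowed) and, if $h=1$, one further member of $C$.
Let $B_{sl}(h)$ be the number of these choices whose total sum is zero.

For $x\in G$, let $\chi_x(g)=(-1)^{x\cdot g}$ and $\widehat X(x)=\sum_{g\in X}\chi_x(g)$.
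Let $\E$ denote the average over $x$.
Put $u=\widehat U$ and $\gamma_i=\widehat{C_i}$, and let $e_s$ be the $s$th elementary symmetric function of $\gamma_1,\dots,\gamma_k$.
With $\phi_0=u$ and $\phi_1=e_1$, define
\[
\mu_{sl}(h)=\E[\phi_h\,u^{l-s}e_s].
\]
The use of power moments in place of word counts follows \citet{Xu03} and \citet{Butler03}.

\begin{thm}\label{T:comp}
Fix $N$, $n$ and $k$.
Sequential minimization of the $K_{sl}(h)$, of the $\mu_{sl}(h)$, and of the $(-1)^{l-s+1-h}B_{sl}(h)$ all give the same ranking of designs.
\end{thm}
\begin{proof}
We have $\gamma_i=\chi_x(a_i)\{1+\chi_x(b_i)\}$, which vanishes unless $\chi_x(b_i)=1$.
Hence the sum of $\chi_x$ over the vectors representing $\Omega_{sl}$ is the coefficient of $\zeta^{l-s}$ in
\[
\sum_{|I|=s}\ \prod_{i\in I}\gamma_i\prod_{g\in U\setminus\{b_i:\,i\in I\}}\{1+\zeta\chi_x(g)\}
=e_s\,(1+\zeta)^{(m+u)/2-s}(1-\zeta)^{(m-u)/2}.
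\]
This coefficient is $e_s$ times a polynomial in $u$ of degree $l-s$.
The polynomial depends only on $m,s,l$ and has leading coefficient $1/(l-s)!$.
Multiplying by $\phi_h$ and averaging, we find that $K_{sl}(h)-\mu_{sl}(h)/(l-s)!$ is a fixed linear combination of the $\mu_{sl'}(h)$ with $s\le l'<l$.
The moments with $l'\le1$ are constant, because the main effects are orthogonal.
The others come earlier by (H).
So $K$ and $\mu$ give the same ranking.

Next, $B_{sl}(h)=\E[e_1^h\,\widehat S^{\,l-s+1-h}e_s]$, and $u=-\widehat S$ for $x\ne0$.
The terms at $x=0$ do not depend on the design.
Thus $\mu_{sl}(h)-(-1)^{l-s+1-h}B_{sl}(h)$ is constant.
\end{proof}

We need the following result of \citet{Chen96}, in the form given by \citet[Theorem 1.5 and the characterization following it]{Samotij16}.
Let $M$ be the power of two with $M/2<t\le M$.
Every set $U$ of $m=N-t$ nonzero vectors satisfies
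\begin{equation}\label{CH}
6A_3(U)\ge(N-M)(3m+M-2N).
\end{equation}
Equality holds if and only if $U=(G\setminus V)\cup W$, where $V$ is a subspace of size $M$ and $W\subset V$ is a cap.

The next lemma decides a range in which such a cap can accommodate the pairs.
Write $y^+=\max(y,0)$.

\begin{lem}\label{L:con}
Let $V$ be a binary vector space of size $M\ge16$, and let $k\le w\le M/2-k$.
There is a design $(W,C)$ in $V$ with $|W|=w$ and
\[
L_0=0,\qquad L_1=k(w-M/4)^+,\qquad L_2\le k(k-1),\qquad L_3=0 .
\]
If $M\ge4^k$ and $w\le M/4$, we can also arrange that $L_2=\{k(k-1)-(M/4-w)\}^+$.
\end{lem}
\begin{proof}
Write $V=\mathrm{GF}(2)\times\mathrm{GF}(2)\times Z$ with $Z=\mathrm{GF}(M/4)$, and note that $k\le M/4$.
Choose distinct $z_1,\dots,z_k\in Z$ and put $y_i=\omega z_i$, where $\omega\ne0,1$.
Then the $y_i$ are distinct, and so are the $y_i+z_i$.
Set
\[
b_i=(1,0,y_i),\qquad a_i=(1,1,y_i+z_i),\qquad a_i'=a_i+b_i=(0,1,z_i).
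\]
Let $W_\epsilon=\{1\}\times\{\epsilon\}\times Z$.
Take a set $W$ of size $w$ containing every $b_i$ and no $a_i$, such that $W\subset W_0$ or $W_0\subset W\subset W_0\cup W_1$.

The first coordinate shows that $W$ is a cap and $R_W(a_i)=0$.
The second shows that $L_3=0$.
Also $R_W(a_i')=|W\cap W_1|=(w-M/4)^+$.
Finally, $L_2$ counts the ordered pairs $i\ne j$ for which $a_i+a_j'=(1,0,y_i+z_i+z_j)$ lies in $W$.

If $M\ge4^k$, choose instead distinct $y_i$ and distinct $z_i$ from two complementary subspaces of $Z$, each of dimension at least $k-1$.
The $k(k-1)$ points $a_i+a_j'$ are then distinct and different from every $b_l$.
For $w\le M/4$, omit as many of them from $W$ as possible.
\end{proof}

\begin{thm}\label{T:red}
Let $M$ be the power of two with $M/2<t\le M$, and let $w=M-t$.
Suppose $M\ge16$ and $k\le w\le M/2-k$.
A design has minimum aberration if and only if $U=(G\setminus V)\cup W$, where $V\supset C$ is a subspace of size $M$ and $(W,C)$ is a minimum aberration design in $V$ with $w+k$ factors and $k$ pairs.
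In that case $W$ is a cap.
\end{thm}
\begin{proof}
Adjoining $G\setminus V$ to the design of Lemma \ref{L:con} gives equality in (\ref{CH}).
Hence every minimum aberration design has $U=(G\setminus V)\cup W$ with $W$ a cap, and then $C\subset S\subset V$ and $b_i\in W$.
For any design $(W,C)$ in $V$, the complement of $W$ in $V$ equals the complement of $(G\setminus V)\cup W$ in $G$.
The two designs therefore have the same counts $B_{sl}(h)$.
All subspaces of size $M$ are linearly equivalent, so the result follows from Theorem \ref{T:comp}.
\end{proof}

For traditional models, reductions of this kind appear in \citet{Juan02} and \citet{Butler03}.

\section{Minimum bias from two-factor interactions}
We now find the optimal values in (\ref{six}) in the setting of Theorem \ref{T:red}.
The threshold $M/4$ below is related to the bound of \citet{Chen98} for resolution IV designs with clear interactions.

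\begin{thm}\label{T:val}
Under the assumptions of Theorem \ref{T:red}, every minimum aberration design has
\[
L_0=\tfrac16(N-M)(3m+M-2N),\qquad L_1=k(N-M)+k(w-M/4)^+ .
\]
Moreover,
\begin{enumerate}
\item[(a)] if $w\ge M/4$, then $L_2=k(k-1)$, $L_3=0$, and $W$ meets every coset of each $H_i$ in $V$;
\item[(b)] if $M\ge4^k$ and $w\le M/4-k(k-1)$, then $L_2=L_3=0$;
\item[(c)] if $k=2$ and $w=M/4-1$, then $L_2=1$ and $L_3=0$.
\end{enumerate}
\end{thm}
\begin{proof}
The value of $L_0$ comes from (\ref{CH}).
We have $R_U(c)=(N-M)/2+R_W(c)$ for $c\in C$, and $L_2,L_3$ are the same for $(U,C)$ and $(W,C)$.
Lemma \ref{L:con} attains all the stated values, so it suffices to prove the lower bounds in order.

Since $W$ is a cap containing $b_i$, no two of its points differ by $b_i$.
Each of the $M/4$ cosets of $H_i$ in $V$ thus contains at most two points of $W$, and two such points differ by a member of $C_i$.
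If $d_i$ cosets miss $W$, then
\begin{equation}\label{coset}
\sum_{c\in C_i}R_W(c)=w-M/4+d_i\ge(w-M/4)^+ .
\end{equation}
This gives $L_1$.
It also shows that a minimum aberration design has $d_i=(M/4-w)^+$ for every $i$, and (b) follows from Lemma \ref{L:con}.

For (a), we have $d_i=0$, and we show that $|W\cap(C_i+C_j)|\ge2$ for $i\ne j$.
For each $c\in C_j$, the coset $c+H_i$ contains a point of $W$.
That point is $c+b_i$ or lies in $c+C_i$.
The two points $c+b_i$, $c\in C_j$, differ by $b_j$, so they are not both in $W$.
Hence $W$ meets $C_i+C_j$.
Suppose it does so only in $c_i+c_j$, where $c_i\in C_i$ and $c_j\in C_j$.
The coset $c_j+b_j+H_i$ forces $c_j+b_j+b_i\in W$, and by symmetry $c_i+b_i+b_j\in W$.
These two points and $c_i+c_j$ form a line in $W$, a contradiction.
Summing over $i<j$ gives $L_2\ge k(k-1)$.

For (c), we have $d_1=1$, so $W$ meets $c+H_1$ for some $c\in C_2$.
By (\ref{coset}), $R_W(c)=0$, and thus $c+b_1\notin W$.
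So $W$ meets $c+C_1$, and $L_2\ge1$.
\end{proof}

\section{Construction of minimum aberration designs}
\subsection{Complementary sets close to a subspace}
It remains to consider $t=M+j$, where $M$ is a power of two and $|j|<k$.
For a set $X$ containing $0$, let $\Delta(X)$ be the number of ordered pairs in $X^2$ whose sum is outside $X$.
We have $\E u^3=6L_0$ and $\E\widehat S^3=t^2-\Delta(S)$, while $u=-\widehat S$ for $x\ne0$.
Hence
\begin{equation}\label{LD}
6L_0=m(2m-N)+\Delta(S).
\end{equation}

Let $H$ be a subspace, $Q=S\setminus H$ and $y=|Q|$.
Let $\tau_1$ and $\tau_2$ count the ordered pairs in $Q^2$ with sum in $S\cap H$ and in $Q$, respectively.
Classifying pairs by their number of members in $Q$ gives
\[
\Delta(S)=\Delta(S\cap H)+2\{y(t-y)-\tau_1\}+(y^2-\tau_1-\tau_2).
\]
Since $\tau_1+\tau_2\le y^2$, it follows that
\begin{equation}\label{peel}
\Delta(S)\ge\Delta(S\cap H)+2y(t-2y),
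\end{equation}
with equality if and only if $Q+Q\subset S\cap H$.
Also, if $V$ is a subspace of size $M$ and $P\subset V\setminus\{0\}$, then counting pairs by their sum gives
\begin{equation}\label{hole}
\Delta(V\setminus P)=|P|(M-2|P|)+6A_3(P).
\end{equation}

Say that $S$ has \emph{shape $(p,q)$} if $S=(V\setminus P)\cup Q$, where $V$ is a subspace of size $M$, $P\subset V$ is a cap of size $p$, and $Q$ is a set of $q$ vectors outside $V$ with $Q+Q\subset V\setminus P$.
In particular, $Q$ lies in one coset of $V$.
By (\ref{peel}) and (\ref{hole}), such a set has $\Delta(S)$ equal to
\[
\Delta_{pq}=p(M-2p)+2q(M-p-q).
\]
The next lemma is a stability version of (\ref{CH}).
Like the proof of \citet{Samotij16}, it combines characters with passage to hyperplanes.

\begin{lem}\label{L:stab}
Let $M$ be a power of two with $4^k\le M\le N/2$, and let $t=M+j$ with $|j|<k$.
Put $p=\lceil(k-j)/2\rceil$ and $q=p+j$.
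If a design has $\Delta(S)\le\Delta_{pq}$, then $S$ has shape $(p,q)$.
\end{lem}
\begin{proof}
We have $1\le p,q\le k$ and $p+q\le k+1$, so $\Delta_{pq}\le(2k+1)M$.
Also $k\le M/8$, so $7M/8<t<9M/8$.
We first note that
\begin{equation}\label{floor}
\lfloor 8\Delta_{pq}/(7M)\rfloor\le t/4 .
\end{equation}
For $M\ge16k$, this follows from $8(2k+1)/7\le15k/4<t/4$.
Otherwise $k=2$ and $M=16$, and (\ref{floor}) holds for each of $(t,\Delta_{pq})=(15,50),(16,42),(17,66)$.

Let $H$ be a subspace with $|H|\ge2M$ and $y=|S\setminus H|\le t/4$; initially $H=G$.
Put $S'=S\cap H$ and $t'=t-y$.
Let $d$ be the least number of points of $S'$ outside a hyperplane of $H$.
Then $t'-\widehat{S'}\ge2d$ at every nontrivial character of $H$.
Averaging over the characters of $H$ and using Parseval's identity, we obtain
\[
\Delta(S')=\E\big[\widehat{S'}^{\,2}(t'-\widehat{S'})\big]\ge2d\Big(t'-\frac{t'^2}{|H|}\Big)\ge d\Big\{M-\frac{(t'-M)^2}{M}\Big\}\ge\frac{7M}{8}\,d ,
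\]
because $|t'-M|\le11M/32$.
Moreover, $2y(t-2y)\ge yt\ge7My/8$.
Thus (\ref{peel}) gives $7M(y+d)/8\le\Delta_{pq}$, and (\ref{floor}) gives $y+d\le t/4$.
We may therefore replace $H$ by a hyperplane of $H$ and repeat.
The process ends with a subspace $V$ of size $M$ for which $Q=S\setminus V$ has size $q'\le t/4$.

Let $P=V\setminus S$ and $p'=|P|=q'-j$.
For each $i$, either $C_i$ meets $Q$, or $C_i\subset V$ and then $b_i\in P$.
Hence $p'+q'\ge k$, which implies $p'\ge p$.
By (\ref{peel}) and (\ref{hole}),
\[
\Delta(S)\ge\Delta_{p'q'}=\Delta_{pq}+3(p'-p)(M-2p-2q').
\]
The last factor is at least $M-2k-t/2>0$.
So $p'=p$, the set $P$ is a cap, and equality holds in (\ref{peel}).
\end{proof}

\subsection{Explicit designs}
Let $M=2^v$ with $4^k\le M\le N/2$, and suppose that
\begin{equation}\label{range}
t=M+j,\qquad -(v-k)\le j\le v-k+1 .
\end{equation}
This includes all $|j|<k$.
Put
\[
p=\max\{0,\,-j,\,\lceil(k-j)/2\rceil\},\qquad q=p+j,\qquad \kappa=\min(q,k).
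\]
Take a subspace $V$ of dimension $v$ and a vector $z\notin V$.
Choose $p+q+k$ linearly independent vectors: a set $P\subset V$ of size $p$, a set $Q=\{z_1,\dots,z_q\}\subset z+V$, and $c_1,\dots,c_k\in V$.
This is possible because $p+q+k\le v+\min(q,1)$.
Define the design $\mathbf D^*$ by
\begin{equation}\label{form}
S=(V\setminus P)\cup Q,\qquad
C_i=\begin{cases}\{c_i,z_i\},& i\le\kappa,\\ \{c_i,c_i+b_i\},& i>\kappa,\end{cases}
\end{equation}
where $b_{\kappa+1},\dots,b_k$ are distinct members of $P$.
For $i\le\kappa$, the vector $b_i=c_i+z_i$ lies in $U$ by independence.

We shall use the theorem of \citet{Davydov89} that, for $d\ge4$, a cap in $\mathrm{GF}(2)^d$ with more than $5\cdot2^{d-4}$ points is disjoint from some hyperplane.

\begin{thm}\label{T:exp}
Under (\ref{range}), $\mathbf D^*$ has minimum aberration with respect to the whole sequence $K$, for every $\rho$.
It is the only such design, up to linear automorphisms of $G$, relabelling of factors and exchanges of $a_i$ with $a_i+b_i$.
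It has
\begin{align*}
L_0&=\tfrac16(N-M)(3m+M-2N)+\tfrac12q(M-2p),& L_2&=\kappa(2k-\kappa-1),\\
L_1&=k(N-M-2q)-\kappa(M/2-p-q),& L_3&=0 .
\end{align*}
\end{thm}
\begin{proof}
Consider any minimum aberration design.

\emph{Step 1: $S$ has shape $(p,q)$.}
The design $\mathbf D^*$ has this shape, so for $|j|<k$ the claim follows from (\ref{LD}) and Lemma \ref{L:stab}.
For $j\le-k$, it follows from Theorem \ref{T:red} with $P=W$.
For $j\ge k$, apply Theorem \ref{T:red} with $2M$ in place of $M$.
The resulting cap has $M-j>5M/8$ points, since $j\le v-1<3M/8$.
It therefore misses a hyperplane $V$ of the subspace of size $2M$, and $S$ has shape $(0,j)$.

\emph{Step 2: the pairs have the form (\ref{form}).}
For $c\in C$, counting the pairs $\{g,g+c\}$ contained in $U$ gives
\[
R_U(c)=\begin{cases}(N-M)/2-q+R_P(c)+R_Q(c),& c\in V,\\ N/2-M+p,& c\in Q.\end{cases}
\]
The second value is smaller than the first by at least $M/2-p-q>0$.
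Since $Q+Q\subset S$ and $b_i\in U$, each $C_i$ has at most one point in $Q$.
Hence $|C\cap Q|\le\kappa$.
In $\mathbf D^*$, we have $|C\cap Q|=\kappa$ and $R_P=R_Q=0$ on $C\cap V$.
Minimality of $L_1$ thus forces $|C\cap Q|=\kappa$.
After relabelling, the design has the form (\ref{form}), except that the set $\mathcal B=P\cup Q\cup\{c_1,\dots,c_k\}$ might be dependent.

\emph{Step 3: $\mathcal B$ is independent.}
Call a nonempty subset of $\mathcal B$ with sum zero a \emph{word}.
If $\chi_x$ is nontrivial on $V$, then $u=\widehat P-\widehat Q$.
If it is trivial on $V$, then $u$, $\widehat P-\widehat Q$ and the $\gamma_i$ are determined by $\chi_x(z)$ and by whether $x=0$.
So replacing $u$ by $\widehat P-\widehat Q$ changes $\mu_{sl}(h)$ by the same constant for all designs of the form (\ref{form}).

After this replacement, $\phi_hu^{l-s}e_s$ is a polynomial $\Phi_{slh}$ in the variables $\xi_g=\chi_x(g)$, $g\in\mathcal B$.
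Reduce it using $\xi_g^2=1$.
For nonempty $J$, the monomial $\xi_J=\prod_{g\in J}\xi_g$ has mean one if $J$ is a word, and zero otherwise.
Hence the excess of $\mu_{sl}(h)$ over its value for $\mathbf D^*$ is the sum, over all words $J$, of the coefficient of $\xi_J$ in $\Phi_{slh}$.

Every word contains an even number of members of $Q$.
We may therefore change the sign of $\xi_g$ for all $g\in Q$, after which $\Phi_{slh}$ is built from
\[
u=\sum_{g\in P\cup Q}\xi_g,\qquad
\gamma_i=\xi_{c_i}-\xi_{z_i}\ \ (i\le\kappa),\qquad
\gamma_i=\xi_{c_i}+\xi_{c_i}\xi_{b_i}\ \ (i>\kappa).
\]
Call the summands here \emph{letters}.
Each term in the expansion of $\Phi_{slh}$ is a product of $l+1$ letters, of which $s+h$ come from the $\gamma_i$.

For $J\subset\mathcal B$, let $\alpha(J)$ be the number of $c_i$ in $J$, and let
\[
\lambda(J)=|J|-\#\{i>\kappa:\ c_i,b_i\in J\}.
\]
The function $\lambda$ equals one on letters and is subadditive under multiplication of monomials.
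So $\xi_J$ can occur in $\Phi_{slh}$ only if $s+h\ge\alpha(J)$ and $l+1\ge\lambda(J)$.
A word has $\lambda(J)\ge3$, because the members of $P$, $Q$ and $C\cap V$ are distinct nonzero vectors.
By (H), the first position $(s,l,h)$ at which a word $J$ can occur is
\[
(\alpha(J)-1,\ \lambda(J)-1,\ 1)\ \text{ if }\alpha(J)\ge1,\qquad (0,\ \lambda(J)-1,\ 0)\ \text{ if }\alpha(J)=0 .
\]
It does occur there, as the product of its own $\lambda(J)$ letters.
At this position there are exactly $\alpha(J)$ letters from the $\gamma_i$, and each must supply one of the $c_i$ in $J$.
None of them is then $-\xi_{z_i}$, so the coefficient of $\xi_J$ is positive.

If there are words, take the earliest of their first positions.
The moments agree with those of $\mathbf D^*$ before this position and are strictly larger at it.
This contradicts Theorem \ref{T:comp}.
So $\mathcal B$ is independent, and a change of basis takes the design to $\mathbf D^*$.

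Finally, $L_0$ follows from (\ref{LD}) with $\Delta(S)=\Delta_{pq}$, and $L_1$ follows from Step 2.
By independence, $L_3=0$, and two members of $C$ from different pairs have their sum in $U$ exactly when one is in $Q$ and the other in $V$.
This gives $L_2=\kappa(2k-\kappa)-\kappa$.
\end{proof}

For example, let $N=64$, $n=34$ and $k=2$, and write vectors as integers in binary notation.
Then $M=32$, $j=0$ and $p=q=1$.
The minimum aberration design has $U=\{1,33,34,\dots,63\}$, $(a_1,b_1)=(32,34)$ and $(a_2,b_2)=(4,1)$.
Its values are $(L_0,L_1,L_2,L_3)=(15,46,2,0)$.

\subsection{The complete solution for two pairs}
For $k=2$, designs exist exactly when $N\ge16$ and $4\le n\le N-3$.

\begin{thm}\label{T:main}
Let $k=2$, $N=2^r\ge16$ and $4\le n\le N-3$.
The first six terms of $K$ for a minimum aberration design are (\ref{six}) with $L_3=0$ and with $L_0,L_1,L_2$ as follows, where $t=N-n+2$.
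\begin{enumerate}
\item[(a)] If $t\le9$, they are given in Table \ref{tab}.
\item[(b)] If $|t-M|\le1$ for a power of two $M\ge16$, they are given by Theorem \ref{T:exp}.
\item[(c)] Otherwise, let $M$ be the power of two with $M/2<t\le M$, and put $w=M-t$. Then
\begin{gather*}
L_0=\tfrac16(N-M)(N-2M+3w),\qquad L_1=2(N-M)+2(w-M/4)^+,\\
L_2=\min\{2,(w-M/4+2)^+\}.
\end{gather*}
\end{enumerate}
For general $k$ and $N-n\ge2^{2k-1}$, Theorems \ref{T:val} and \ref{T:exp} determine the first three terms for every $n$.
They determine all six unless $M/4-k(k-1)<w<M/4$, with $M$ and $w$ as in Theorem \ref{T:red}.
\end{thm}

\begin{table}[h]
\centering
\caption{Optimal values for $k=2$ and $t\le9$, attained by $S=\{0\}\cup C\cup T$.}\label{tab}
\small
\begin{tabular}{|c|c|c|c|l|}\hline
$t$&$6L_0$&$L_1$&$L_2$&$T$\\\hline
5&$N^2-15N+62$&$2N-16$&4&$\emptyset$\\
6&$N^2-18N+86$&$2N-18$&3&$a_1+a_2$\\
7&$N^2-21N+116$&$2N-21$&3&$a_1+a_2,\ a_2+b_1$\\
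8&$N^2-24N+146$&$2N-22$&2&$a_1+a_2,\ a_2+b_1,\ a_1+a_2+b_1$\\
9&$N^2-27N+188$&$2N-26$&2&$a_1+a_2,\ a_2+b_1,\ a_1+b_2,\ a_1+a_2+b_1+b_2$\\\hline
\end{tabular}
\end{table}

\begin{proof}
Suppose $N-n\ge2^{2k-1}$, that is, $t\ge4^k/2+k$.
Take $M/2<t\le M$, so that $M\ge4^k$.
If $k\le w\le M/2-k$, Theorem \ref{T:val} applies.
Otherwise $t$ is within $k-1$ of $M$ or $M/2$.
That power of two is at least $4^k$, and it is at most $N/2$ because $t\le N-k$.
So Theorem \ref{T:exp} applies.
This proves the last assertion, and also (b) and (c).

For (a), put $T=S\setminus(\{0\}\cup C)$ and $Y=C_1+C_2$.
Join two points of $T$ by an edge if their sum is in $C$.
Let $\eta=|T\cap Y|$, let $\epsilon$ be the number of edges, and let $\nu=A_3(T)$.
The number of lines in $S$ is $\eta+\epsilon+\nu$.
By (\ref{LD}) and direct counting,
\begin{gather*}
6L_0=N^2-3Nt+3t^2-3t+2-6(\eta+\epsilon+\nu),\\
L_1=2N-4t+4+2\eta+\epsilon,\qquad L_2=4-\eta .
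\end{gather*}
So we maximize $\eta+\epsilon+\nu$, then minimize $2\eta+\epsilon$, and then maximize $\eta$.

The four vectors of $C$ are independent, so the graph has no triangle.
The set $Y$ contains no line and no edge.
For $c_1\in C_1$ and $c_2\in C_2$, the only possible neighbours of $c_1+c_2$ are $c_2+b_1$ and $c_1+b_2$.
Thus a point has at most two neighbours in $Y$, and two points of $Y$ have at most one common neighbour.

The cases $|T|\le1$ are immediate.
For $|T|=2$, the maximum is two, at $(\eta,\epsilon)=(2,0)$ or $(1,1)$, and the latter is better.
For $|T|=3$, if $\nu=1$ then $\epsilon=0$ and $\eta\le2$.
If $\nu=0$, then $\epsilon\le2$, and $\eta=3$ forces $\epsilon=0$.
So the maximum is four, attained only at $\eta=\epsilon=2$.

Let $|T|=4$, so that $\nu\le1$.
If $\nu=0$, then $\epsilon\le4$, and $\eta=2,3,4$ give $\epsilon\le3,2,0$, respectively.
Hence $\eta+\epsilon\le5$.
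In case of equality, $2\eta+\epsilon\ge6$, and the value six requires $\eta=1$.

If $\nu=1$, every edge contains the point of $T$ off the line.
There are at most two edges, since otherwise two of their sums would form some $C_i$ and the line would contain $b_i$.
Also $\eta\le3$.
If $\eta=3$, the fourth point of $T$ is $b_1+b_2$, and then $\epsilon=0$.
So $\eta+\epsilon+\nu\le5$, with equality only at $\eta=\epsilon=2$.
Here $2\eta+\epsilon=6$, and $\eta$ is larger than in the case $\nu=0$.
The sets in Table \ref{tab} attain these optima.
\end{proof}

For $N=16$, these values agree with those of the designs in Table 1 of \citet{Chang19}.

\section{Comparison with traditional and nonregular designs}
\subsection{Traditional minimum aberration}
\citet{Chang19} found that the 16-run optimal designs with five to twelve factors also have traditional minimum aberration.
For fixed $k$ and large $N$, the next result shows that this fails for at least about $3N/64$ values of $n$.

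We use Theorem 3 of \citet{Xu08}.
It states that, for $N\ge32$ and $17N/64\le n\le5N/16$, every traditional minimum aberration design is contained in a set $X=\pi^{-1}\{p_1,\dots,p_5\}$.
Here $\pi:G\to\mathrm{GF}(2)^4$ is linear and onto, $p_1,\dots,p_4$ is a basis, and $p_5=p_1+\dots+p_4$.

\begin{thm}
If $17N/64\le n\le5N/16-3$ and $n-k\ge N/4$, then no minimum aberration design under the conditional model has traditional minimum aberration.
\end{thm}
\begin{proof}
Suppose that $D=U\cup\{a_1,\dots,a_k\}$ is optimal under both criteria, so that $D\subset X$.
By Theorem \ref{T:val}(a) with $M=N$, the set $U$ meets every coset of $H_1$.
Five points therefore meet every coset of $\pi(H_1)$, which forces $|\pi(H_1)|=4$.
We may assume that $\pi(a_1)=p_1$ and $\pi(b_1)=p_2$.
The points $p_3,p_4,p_5$ lie in the three different nonzero cosets of $\pi(H_1)$.
If $\pi(g)$ is one of them, then $g+H_1$ meets $X$ only in $g$, and so $g\in U$.
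Hence $Z=X\setminus D$ lies in the fibres over $p_1$ and $p_2$.

We now compare deletions from $X$, following \citet{Xu08}.
Let $F=N/16$ and $y=|Z|$, so that $3\le y\le3F/4$.
Let $f_i$ be the number of points of $Z$ over $p_i$, and let $A_4$ count defining words of length four.
We have $\E\widehat D^4=24A_4(D)+3n^2-2n$, and similarly for $Z$.
Also $\widehat D=-\widehat Z$ except at the 16 characters trivial on $\ker\pi$.
Over these characters, any four of the signs at $p_1,\dots,p_5$ are independent.
So the fourth power of a signed sum of numbers $g_1,\dots,g_5$ has average $3(\sum g_i^2)^2-2\sum g_i^4$.
Taking $g_i=F-f_i$ and $g_i=f_i$ yields
\[
24A_4(D)=\text{constant}+24A_4(Z)+(18F-12y)\sum_if_i^2+8\sum_if_i^3 .
\]
Our set $Z$ has $\sum f_i^2\ge y^2/2$.
Delete instead a set $Z'$ of size $y$ whose five counts differ by at most one.
It has $\sum f_i^2\le(y^2+6)/5$, it minimizes $\sum f_i^3$, and $24A_4(Z')<y^3$.
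Since $18F-12y\ge12y$,
\[
24\{A_4(D)-A_4(X\setminus Z')\}>12y(3y^2/10-6/5)-y^3>0 .
\]
Both designs are caps, so $D$ does not have traditional minimum aberration.
\end{proof}

\subsection{Nonregular designs}
The bound (\ref{coset}) does not depend on regularity.

\begin{thm}
Consider any $N$-run two-level design whose $n+k$ main-effect columns are orthogonal to each other and to the constant column.
If $K_{02}(0)=0$, then
\[
K_{12}(0)=2K_{02}(1)\ge2k(m-N/4)^+ .
\]
Hence, for $N=2^r\ge16$ and $2k\le n\le N/2$, regular minimum aberration designs are optimal in the first three terms of $K$ among all such designs.
\end{thm}
\begin{proof}
Regard $U$ and $C$ as sets of $\pm1$ columns, and write $[f]$ for the mean of a column $f$.
For the pair $(a,b)$, let $\theta$ be the sum of $[agg']^2+[abgg']^2$ over the two-element subsets $\{g,g'\}$ of $U$.
Terms with $b\in\{g,g'\}$ vanish, so this pair contributes $\theta$ to $K_{02}(1)$ and $2\theta$ to $K_{12}(0)$.

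For $\beta=\pm1$, let $\mathbf J_\beta$ be the $m\times m$ matrix with entries $[a(1+\beta b)gg']$, where $g,g'\in U$.
There are $N/4$ runs with $b=\beta$ and $a=1$, and $N/4$ with $b=\beta$ and $a=-1$.
Since $K_{02}(0)=0$, the Gram matrices of $U$ on these two sets of runs are $(N/4)(\mathbf I\pm\mathbf J_\beta)$.
Each has rank at most $N/4$.
So $\mathbf J_\beta$ has each of the eigenvalues $1$ and $-1$ at least $m-N/4$ times, and
\[
4\theta=\operatorname{tr}\mathbf J_1^2+\operatorname{tr}\mathbf J_{-1}^2\ge4(m-N/4).
\]
The last assertion follows from Theorem \ref{T:val} with $M=N$.
\end{proof}

\section{Concluding remarks}
With two pairs, the optimal bias terms for two-factor interactions are now known for every regular run size and every number of factors.
The whole sequence $K$ is optimized explicitly in the ranges (\ref{range}).
Outside them, Theorem \ref{T:red} reduces the later terms to a smaller problem but does not evaluate them.
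The first of these terms asks for the fewest words of length four in a constrained cap, and the unconstrained version of that problem is itself unsolved in general.
For $k\ge3$, the values of $L_2$ and $L_3$ remain open when $M/4-k(k-1)<w<M/4$, and the case $N-n<2^{2k-1}$ is only partly covered.
We also do not know whether nonregular designs can improve on the fourth term of $K$.

\end{document}
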